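\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\mle}{\mathrm{mle}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\Risk}{\mathcal{R}}

\begin{document}

\begin{center}
\textbf{A short proof of dominance for a normal mean\\ with a bounded signal to noise ratio}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
{\sc Summary}
\end{center}
{\small
Let $X\sim N_p(\theta,\sigma^2I_p)$ and $S^2\sim\sigma^2\chi^2_k$ be independent, and let $\theta$ be estimated with loss $\|d-\theta\|^2/\sigma^2$ subject to $\|\theta\|/\sigma\le m$. Kortbi and Marchand proved that the boundary uniform Bayes estimator dominates both $X$ and the maximum likelihood estimator when $m\le\sqrt p$ and $p\ge2$. Their proof rests on a delicate inequality for confluent hypergeometric functions, and they conjectured that the result also holds for $p=1$. We give a short proof that uses no special functions. Where the constraint is active, the maximum likelihood estimator solves a quadratic equation. One integration by parts and the positivity of a variance show that the Bayes estimator satisfies the corresponding strict inequality. The argument is the same for all $p\ge1$ and $k\ge1$, so it also proves the conjecture.
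}

\section{Introduction}

\subsection{The model}

We observe
\begin{equation}\label{model}
X\sim N_p(\theta,\sigma^2I_p),\qquad S^2\sim\sigma^2\chi^2_k,\qquad\text{independent},
\end{equation}
where $p\ge1$ and $k\ge1$, and we put $n=p+k$. For a known $m>0$, the parameter space is
\[
\Theta(m)=\{(\theta,\sigma)\in\mathbb R^p\times(0,\infty):\ \|\theta\|\le m\sigma\}.
\]
An estimate $d$ of $\theta$ incurs the loss $\|d-\theta\|^2/\sigma^2$. One estimator \emph{dominates} another if its risk is nowhere larger on $\Theta(m)$ and somewhere smaller. It \emph{strictly dominates} the other if its risk is smaller everywhere on $\Theta(m)$.

\subsection{The estimators and previous findings}

We compare the unbiased estimator $X$, the maximum likelihood estimator $\delta_{\mle}$ over $\Theta(m)$, and the generalized Bayes estimators $\delta_{BU,l}$ for the boundary uniform priors
\begin{equation}\label{prior}
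\theta\,|\,\sigma\ \text{ uniform on }\{\|\theta\|=m\sigma\},\qquad
\sigma^2\sim(\sigma^2)^{l/2-1}\,d\sigma^2,\qquad l<n .
\end{equation}

For known $\sigma$, Marchand and Perron (2001) showed that the boundary uniform Bayes estimator improves on maximum likelihood if $m\le\sqrt p$. For unknown $\sigma$, $p=1$ and $m\le1$, Kubokawa (2005) showed that $\delta_{BU,l}$ improves on $X$ when $l\ge0$. The main result of Kortbi and Marchand (2012, 2013) is that
\begin{equation}\label{main}
\delta_{BU,0}\ \text{ dominates }\ \delta_{\mle}\ \text{ and }\ X\quad\text{if } m\le\sqrt p,
\end{equation}
provided that $p\ge2$ or $p=k=1$. We write KM for their 2012 version and follow its numbering when citing it. The remaining univariate cases are conjectured in Remark 3.5 of KM.

KM evaluate $\delta_{BU,l}$, by way of Bessel functions, as a ratio of confluent hypergeometric functions, and derive monotonicity properties of such ratios. The hard step is their Lemma 2.7, which compares this ratio with the square root that occurs in $\delta_{\mle}$. It is proved by series expansions and the symmetrization of a double sum, with a separate argument for $k=1$. Algebraic bounds for such ratios are also available from Tur\'an type inequalities (Kalmykov and Karp, 2012) and from Riccati equations (Segura, 2024). To apply those, one would still need the hypergeometric representation and its monotonicity properties. We know of no other proof of \eqref{main}.

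Here we prove \eqref{main} for all $p,k\ge1$ without evaluating the Bayes estimator. We keep it as a ratio of two moments, which an integration by parts relates to each other. The hard step then becomes the single line \eqref{key}. No result of KM is assumed.

Several ingredients are not new. Comparing risks conditionally on a maximal invariant is the method of KM, following Moors (1985) and Marchand and Perron (2001). Lemmas \ref{risk} and \ref{mlelemma} and Theorem \ref{criterion} are versions of statements in KM, proved again for completeness. The agreement of a conditional law with a posterior law in Section 2 is an instance of the classical theory of right Haar priors (Eaton, 1989); see Kariya, Giri and Perron (1988) for best equivariant estimation in this model. Our contribution is the moment argument of Lemma \ref{properties}(a),(b) and its match with the likelihood equation.

Section 2 treats the risk, the Bayes estimators and $\delta_{\mle}$ in turn. Section 3 deduces \eqref{main} and the other dominance results of KM, and Section 4 interprets the argument.

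\section{Preliminary results}

\subsection{The invariance structure and risk function}

Put $W=(\|X\|^2+S^2)^{1/2}$ and $V=\|X\|/W$. We ignore the null event $V\notin(0,1)$. The statistic $V$ is an increasing function of the maximal invariant $\|X\|^2/S^2$, and we consider estimators
\[
\delta_h=h(V)\,X .
\]
By scaling and rotation, the risk of $\delta_h$ depends only on $\lambda=\|\theta\|/\sigma\in[0,m]$. We denote it by $\Risk(\lambda,\delta_h)$.

One family of distributions describes both the risk and the Bayes estimators. Let $\Sph$ be the unit sphere of $\mathbb R^p$ with surface measure $du$; for $p=1$ this is counting measure on $\{-1,1\}$. For $\nu>0$ and $a\ge0$, let $Q_{\nu,a}$ be the law of a pair $(R,U)\in(0,\infty)\times\Sph$ with density proportional to
\begin{equation}\label{Q}
r^{\nu-1}\exp(-r^2/2+a\,r u_1).
\end{equation}
Write $Y=RU_1$. These laws form an exponential family with statistics $(\log R,Y)$, which justifies differentiation under the integral in $\nu$ and $a$. With $E_{\nu,a}$ denoting expectation under $Q_{\nu,a}$, define
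\begin{equation}\label{G}
G_\nu(a)=\frac{a\,E_{\nu,a}(Y)}{E_{\nu,a}(R^2)},\qquad
h(\lambda,l,v)=\frac{G_{n-l}(\lambda v)}{v^2}.
\end{equation}

\begin{lemma}\label{risk}
The statistic $V$ has a positive density on $(0,1)$. If $\delta_{h_1}$ and $\delta_{h_2}$ have finite risk, then $\Risk(\lambda,\delta_{h_1})-\Risk(\lambda,\delta_{h_2})$ equals
\begin{equation}\label{difference}
E\left[\frac{\|X\|^2}{\sigma^2}\,\{h_1(V)-h_2(V)\}\,\{h_1(V)+h_2(V)-2h(\lambda,0,V)\}\right].
\end{equation}
\end{lemma}

\begin{proof}
Take $\sigma=1$ and $\theta=\lambda e_1$, where $e_1$ is the first coordinate vector. The density of $(X,S)$ is proportional to $s^{k-1}\exp\{-(\|x\|^2+s^2)/2+\lambda x_1\}$. In the polar coordinates $x=rvu$, $s=r\sqrt{1-v^2}$, we have
\[
s^{k-1}\,dx\,ds=r^{n-1}\,v^{p-1}(1-v^2)^{k/2-1}\,dr\,du\,dv .
\]
So $V$ has a positive density, and given $V=v$ the pair $(R,U)=(W,X/\|X\|)$ has law $Q_{n,\lambda v}$. Since $\theta'X=\lambda vY$ and $\|X\|^2=v^2R^2$, it follows that
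\[
E(\theta'X\,|\,V)=h(\lambda,0,V)\,E(\|X\|^2\,|\,V).
\]
Now take expectations in the difference of the losses, which is
$(h_1-h_2)\{(h_1+h_2)\|X\|^2-2\theta'X\}$.
\end{proof}

\subsection{Bayes estimators}

\begin{theorem}\label{bayes}
For every $l<n$, we have $\delta_{BU,l}=h(m,l,V)\,X$.
\end{theorem}

\begin{proof}
Under \eqref{prior}, $\theta=m\sigma U$ with $U$ uniform on $\Sph$, and $\sigma$ has prior measure proportional to $\sigma^{l-1}d\sigma$. Choose coordinates in which the observation is $x=wv\,e_1$. As a function of $(\sigma,u)$, the likelihood is proportional to
\[
\sigma^{-n}\exp\{-w^2/(2\sigma^2)+mv\,(w/\sigma)\,u_1\}.
\]
Hence, with $R=w/\sigma$, the posterior law of $(R,U)$ is $Q_{n-l,mv}$. By symmetry, $E(RU)=E(Y)\,e_1$ under this law. The posterior expected loss is therefore minimized at
\[
\frac{E(\theta/\sigma^2)}{E(1/\sigma^2)}=\frac{mw\,E(RU)}{E(R^2)}=\frac{m\,E(Y)}{v\,E(R^2)}\,x=h(m,l,v)\,x .\qedhere
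\]
\end{proof}

The next lemma contains all the analysis of $G_\nu$ needed for \eqref{main}.

\begin{lemma}\label{properties}
Let $\nu>0$. Then
\begin{enumerate}
\item[{\bf (a)}] $G_\nu$ is strictly increasing on $[0,\infty)$, with $G_\nu(0)=0$;
\item[{\bf (b)}] $\nu\,G_\nu(a)^2<a^2\{1-G_\nu(a)\}$ for $a>0$;
\item[{\bf (c)}] $G_\nu(a)<a^2/p$ for $a>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $E$ for $E_{\nu,a}$. The function $r^\nu\exp(-r^2/2+aru_1)$ vanishes at $r=0$ and at $r=\infty$, so its derivative in $r$ integrates to zero. Integrating also over $u$, we get
\begin{equation}\label{parts}
E(R^2)=\nu+a\,E(Y),\qquad\text{that is,}\qquad 1-G_\nu(a)=\frac{\nu}{E(R^2)} .
\end{equation}

{\bf (a)} The mean $E(Y)$ vanishes at $a=0$, and its derivative in $a$ is $\mathrm{Var}(Y)>0$. By \eqref{parts}, $E(R^2)$ is then strictly increasing in $a$, and so is $G_\nu(a)$.

{\bf (b)} Since $(EY)^2<E(Y^2)\le E(R^2)$, identity \eqref{parts} gives
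\begin{equation}\label{key}
\nu\,G_\nu(a)^2=\frac{\nu a^2\,(EY)^2}{\{E(R^2)\}^2}<\frac{\nu a^2}{E(R^2)}=a^2\{1-G_\nu(a)\}.
\end{equation}

{\bf (c)} The function $\phi(b)=\int_\Sph e^{bu_1}du=\int_\Sph\cosh(bu_1)\,du$ is strictly increasing for $b\ge0$. By the divergence theorem (for $p=1$, the fundamental theorem of calculus), we have for $b>0$
\begin{equation}\label{div}
\phi'(b)=\int_\Sph u_1e^{bu_1}du=b\int_{\|z\|\le1}e^{bz_1}dz=b\int_0^1t^{p-1}\phi(tb)\,dt<\frac bp\,\phi(b).
\end{equation}
Thus $E(U_1\,|\,R)=\phi'(aR)/\phi(aR)<aR/p$, and so $E(Y)<(a/p)E(R^2)$.
\end{proof}

The dependence on $\nu$ plays no part in \eqref{main}. It is needed only for the results on priors with $l>0$.

\begin{lemma}\label{nu}
For $a>0$, $G_\nu(a)$ is strictly decreasing in $\nu>0$.
\end{lemma}

\begin{proof}
Let $A=\phi'/\phi$ and $\psi(b)=A(b)/b$. Since $A(0)=0$ and $A'$ is a positive variance, $A$ is positive and strictly increasing on $(0,\infty)$. For $0<t<1$, the logarithmic derivative of $\phi(tb)/\phi(b)$ in $b$ is therefore $tA(tb)-A(b)<0$. By \eqref{div}, $\psi(b)=\int_0^1t^{p-1}\{\phi(tb)/\phi(b)\}\,dt$, so $\psi$ is bounded and strictly decreasing. Conditioning on $R$ gives
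\[
G_\nu(a)=a^2\,\frac{E_{\nu,a}\{R^2\psi(aR)\}}{E_{\nu,a}(R^2)}=a^2E_{\nu+2,a}\{\psi(aR)\}.
\]
The derivative in $\nu$ is $a^2\,\mathrm{Cov}_{\nu+2,a}\{\log R,\psi(aR)\}$. This is negative, since $\log R$ strictly increases with $R$ while $\psi(aR)$ strictly decreases.
\end{proof}

\begin{remark}
The bound $A(b)<b/p$ and the monotonicity of $A(b)/b$ are classical properties of the Langevin distribution; see Watson (1983) and Marchand and Perron (2001). Identity \eqref{parts} is the moment form of a hypergeometric recurrence that KM use in their Lemma 2.5(b).
\end{remark}

\subsection{The maximum likelihood estimator}

Put $v_0=m/\sqrt{n+m^2}$, a point of $(0,1)$.

\begin{lemma}\label{mlelemma}
We have $\delta_{\mle}=h_{\mle}(V)\,X$, where $h_{\mle}(v)=1$ for $v\le v_0$. For $v>v_0$, the number $h=h_{\mle}(v)$ lies in $(0,1)$ and satisfies
\begin{equation}\label{quadratic}
v^2(nh^2+m^2h)=m^2 .
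\end{equation}
\end{lemma}

\begin{proof}
Fix $\sigma$ and put $r=w/\sigma$. The likelihood is largest when $\theta$ is the projection of $x$ on the ball of radius $m\sigma$, namely $\theta=\min\{1,m/(vr)\}\,x$. Up to a constant, the log-likelihood is then
\[
n\log r-\tfrac12(1-v^2)r^2-\tfrac12(vr-m)_+^2 .
\]
This strictly concave function is maximized at the solution of
\[
n=(1-v^2)r^2+vr\,(vr-m)_+ .
\]
The right side increases strictly from $0$ to $\infty$. So the solution exceeds $m/v$ exactly when $n>(1-v^2)m^2/v^2$, that is, when $v>v_0$. In that case the equation reads $n=r^2-mvr$, and substituting $r=m/(vh)$ gives \eqref{quadratic}.
\end{proof}

\begin{lemma}\label{comparison}
We have $h(m,0,v)<h_{\mle}(v)$ for all $v\in(v_0,1)$. If $m\le\sqrt p$, the inequality holds for all $v\in(0,1)$.
\end{lemma}

\begin{proof}
Let $h=h(m,0,v)>0$, so that $G_n(mv)=v^2h$. Lemma \ref{properties}(b) says that
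\begin{equation}\label{inside}
v^2(nh^2+m^2h)<m^2 .
\end{equation}
The left side increases with $h>0$, so comparison with \eqref{quadratic} gives the first claim. If $m\le\sqrt p$ and $v\le v_0$, Lemma \ref{properties}(c) gives $h<m^2/p\le1=h_{\mle}(v)$.
\end{proof}

\section{Dominance results}

It remains to turn inequalities between multipliers into inequalities between risks.

\begin{theorem}\label{criterion}
Let $\delta_{h_1}$ and $\delta_{h_2}$ have finite risk, and suppose that the set $D=\{v\in(0,1):h_1(v)\ne h_2(v)\}$ has positive Lebesgue measure. If
\[
h_1>h_2\quad\text{and}\quad h_1+h_2\ge2h(m,0,\cdot)\quad\text{on } D,
\]
then $\delta_{h_2}$ dominates $\delta_{h_1}$. The dominance is strict if $h_1>h_2\ge h(m,0,\cdot)$ on $D$.
\end{theorem}

\begin{proof}
By Lemma \ref{properties}(a), $h(\lambda,0,v)<h(m,0,v)$ for $\lambda<m$. So the integrand in \eqref{difference} is nonnegative for all $\lambda\le m$, and positive on $\{V\in D\}$ for $\lambda<m$. Under the last condition it is positive on this event for $\lambda=m$ as well. The event has positive probability by Lemma \ref{risk}.
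\end{proof}

Parts (a) and (b) below give \eqref{main}.

\begin{corollary}\label{dominance}
Let $p\ge1$, $k\ge1$ and $m>0$.
\begin{enumerate}
\item[{\bf (a)}] $\delta_{\mle}$ strictly dominates $X$.
\item[{\bf (b)}] If $m\le\sqrt p$, then $\delta_{BU,0}$ strictly dominates $\delta_{\mle}$.
\item[{\bf (c)}] If $m\le\sqrt p$ and $0\le l<p+k$, then $\delta_{BU,l}$ strictly dominates $X$.
\item[{\bf (d)}] If $0<l<p+k$, then $\delta_{BU,0}$ strictly dominates $\delta_{BU,l}$.
\item[{\bf (e)}] The estimator $\min\{h_{\mle}(V),h(m,0,V)\}\,X$ strictly dominates $\delta_{\mle}$, which is therefore inadmissible.
\end{enumerate}
\end{corollary}

\begin{proof}
All the multipliers are bounded, by Lemmas \ref{properties} and \ref{mlelemma}, so all the risks are finite. We check the last condition of Theorem \ref{criterion}.

{\bf (a)} Here $D=(v_0,1)$, and $1>h_{\mle}>h(m,0,\cdot)$ on $D$ by Lemmas \ref{mlelemma} and \ref{comparison}.

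{\bf (b)} Lemma \ref{comparison} gives $h_{\mle}>h(m,0,\cdot)$ on $(0,1)$.

{\bf (c)} Lemmas \ref{properties}(c) and \ref{nu} give $1>h(m,l,\cdot)\ge h(m,0,\cdot)$ on $(0,1)$.

{\bf (d)} Lemma \ref{nu} gives $h(m,l,\cdot)>h(m,0,\cdot)$ on $(0,1)$.

{\bf (e)} Here $D=\{h_{\mle}>h(m,0,\cdot)\}$, which contains $(v_0,1)$ by Lemma \ref{comparison}. On $D$ the truncated multiplier equals $h(m,0,\cdot)$.
\end{proof}

\begin{remark}
These are the five assertions of Corollary 3.1 of KM, with the restrictions on $(p,k)$ in (a), (b) and (e) removed. The case $p=1$ proves the conjecture in their Remark 3.5.
\end{remark}

KM also obtain a universal dominance result for $m\le\sqrt{p/2}$. It concerns multipliers lying between $0$ and $h(m,0,\cdot)$, and spherically symmetric priors with $l\le0$. Since $h(m,0,\cdot)<m^2/p$, it is contained in the following statement.

\begin{theorem}
Let $m\le\sqrt{p/2}$. If $H$ is any statistic with $0\le H\le m^2/p$, then $HX$ dominates $X$. This applies to the Bayes estimator for every prior on $\Theta(m)$ under which $\theta\,|\,\sigma$ has a spherically symmetric probability distribution and $\sigma^2\sim(\sigma^2)^{l/2-1}d\sigma^2$ with $l<n$.
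\end{theorem}

\begin{proof}
By convexity, $\|HX-\theta\|^2\le H\|X-\theta\|^2+(1-H)\|\theta\|^2$. So the risk of $HX$ is at most $m^2+\lambda^2$. This is at most $p$, the risk of $X$, and is less than $p$ for $\lambda<m$.

For the priors in question, condition on $\sigma$ and on $\|\theta\|=\alpha\sigma$, where $\alpha\le m$. The conditional posterior mean of $\theta$ is $\alpha\sigma A(\alpha\|x\|/\sigma)\,x/\|x\|$, with $A=\phi'/\phi$. By \eqref{div}, this is $x$ times a number in $[0,m^2/p]$. The Bayes estimator $E(\theta/\sigma^2\,|\,x,s)/E(1/\sigma^2\,|\,x,s)$ is a weighted average of these vectors, so it has the same form.
\end{proof}

\section{Concluding Remarks}

When $\sigma$ is known, the comparison in Lemma \ref{comparison} has an evident reason. A posterior mean lies in the ball $\|d\|\le m\sigma$, and the maximum likelihood estimate is the projection of $x$ on that ball. The proof above restores this picture for unknown $\sigma$, with the data-dependent ball
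\[
K=\{d\in\mathbb R^p:\ n\|d\|^2\le m^2(\|x\|^2+s^2-x'd)\},
\]
centred at $-m^2x/(2n)$. Lemma \ref{mlelemma} says that $\delta_{\mle}$ is the projection of $x$ on $K$, and \eqref{inside} says that $\delta_{BU,0}$ lies in the interior of $K$. The same ball serves for both estimators because \eqref{parts} is the posterior counterpart of the likelihood equation $r^2=n+mvr$.

This comparison involves $p$ and $k$ only through their sum, which explains why no cases arise. The dimension enters separately only through \eqref{div}, the source of the condition $m\le\sqrt p$.

\subsection*{References}
{\small
\begin{description}

\item Eaton, M.L. (1989). {\it Group Invariance Applications in Statistics.} Institute of Mathematical Statistics, Hayward, California.

\item Kalmykov, S.I. \& Karp, D.B. (2012). Log-convexity and log-concavity for series in gamma ratios and applications. arXiv:1211.2882.

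\item Kariya, T., Giri, N. \& Perron, F. (1988). Equivariant estimation of a mean vector $\mu$ of $N(\mu,\Sigma)$ with $\mu'\Sigma^{-1}\mu=1$ or $\Sigma^{-1/2}\mu=c$ or $\Sigma=\sigma^2\mu'\mu I$. {\it Journal of Multivariate Analysis}, {\bf 27}, 270--283.

\item Kortbi, O. \& Marchand, \'E. (2012). Estimation of a multivariate normal mean with a bounded signal to noise ratio. arXiv:1204.6054.

\item Kortbi, O. \& Marchand, \'E. (2013). Estimating a multivariate normal mean with a bounded signal to noise ratio under scaled squared error loss. {\it Sankhy\=a A}, {\bf 75}.

\item Kubokawa, T. (2005). Estimation of a mean of a normal distribution with a bounded coefficient of variation. {\it Sankhy\=a}, {\bf 67}, 499--525.

\item Marchand, \'E. \& Perron, F. (2001). Improving on the MLE of a bounded normal mean. {\it Annals of Statistics}, {\bf 29}, 1078--1093.

\item Moors, J.J.A. (1985). {\it Estimation in Truncated Parameter Spaces.} Ph.D. thesis, Tilburg University.

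\item Segura, J. (2024). On bounds for ratios of contiguous hypergeometric functions. arXiv:2408.05573.

\item Watson, G.S. (1983). {\it Statistics on Spheres.} Wiley, New York.

\end{description}
}

\end{document}
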